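# Kullback–Leibler oracle inequalities along the trajectory for non-stationary learning data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an individual is observed once while learning a task, the model that describes it best depends on what happened during the experiment. Aubert et al. (2025) bound the Hellinger risk of a hold-out procedure by the Kullback–Leibler risk of the model that is best on average. Under the same hypotheses, we construct a mixture of the $M$ candidates whose Kullback–Leibler risk is bounded by that of the best model *on the observed trajectory*. With $T$ validation trials and any leading constant larger than one, the remainder is $O(\log(M)/T)$. The Bayes mixture does not have this property. With leading constant exactly one, the optimal remainder is of order $(\log M)^2/T$, even for two actions. We also determine the optimal deviation bounds in both regimes, and apply the method to contextual bandit models without truncating the experiment.

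## 1 INTRODUCTION

### 1.1 Comparing Models on One Learning Trajectory

The actions of a learner are dependent and their distribution changes over time. A model of learning proposes, at each trial, a distribution for the next action given the past. Its error is measured by the time average $\mathbf K$ of the conditional Kullback–Leibler (KL) divergences, or the average $\mathbf H^2$ of the squared Hellinger distances. Both are random.

Given $M$ candidates $p^m$ and $T$ validation trials, Theorem 1 of Aubert et al. (2025) states that the hold-out selector $\hat m$ satisfies, for every $\diamondsuit>1$ and some $c$ depending on $\diamondsuit$,

$$
\mathbb E\,\mathbf H^2(p^{\hat m})\le \diamondsuit\,\min_m \mathbb E\,\mathbf K(p^m)+c\,\frac{\log T+\log M}{T}. \tag{1}
$$

This leaves room for three improvements. The loss on the left is weaker than the loss on the right. The remainder contains $\log T$. Finally, the minimum is outside the expectation. If early rewards decide which strategy an individual adopts, each trajectory may be fitted well by some model although every model is poor on average.

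The AIC-type theorem of the same paper has $\mathbf K$ on both sides and the infimum inside the expectation. However, it requires all action probabilities to stay above some $\varepsilon>0$. For its bandit examples, this is guaranteed only during the first $O(\sqrt n)$ of $n$ trials. We obtain all three improvements with no such condition.

### 1.2 Hidden Learners as a Prior

The best candidate on a trajectory depends on the very actions used to evaluate it. Imagine a Bayesian observer who is instead trained on fresh draws from the true conditional distributions. Given the trajectory, these draws are independent and the best candidate is fixed, so the difficulty disappears.

Such draws are not available. We therefore put a prior on all the draws the observer could have received, and mix the resulting *hidden learners*. If a draw is offered at a fraction $\gamma$ of the trials, finding the correctly trained learners under this prior costs exactly $\gamma$ times their cumulative risk. The leading constant absorbs this cost.

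### 1.3 Contributions

- In Section 3.2, we give an estimator with no tuning parameter such that, for all $\diamondsuit>1$,
$$
2\,\mathbb E\,\mathbf H^2(\hat p)\le \mathbb E\,\mathbf K(\hat p)\le \diamondsuit\,\mathbb E\min_m\mathbf K(p^m)+\Big\lceil\frac{\diamondsuit}{\diamondsuit-1}\Big\rceil\frac{\log(2M)}{T}.
$$

- In Sections 3.2 and 3.3, we determine the optimal order of the remainder against $\diamondsuit\min_m\mathbf K(p^m)$, for $\delta\le e^{-2}$ and $T\ge\log(M/\delta)$:

| | In expectation | With probability $1-\delta$ |
|---|---|---|
| Fixed $\diamondsuit>1$ | $\log(M)/T$ | $\log(M)\log(1/\delta)/T$ |
| $\diamondsuit=1$ | $(\log M)^2/T$ | $\log(M)\log(M/\delta)/T$ |

- In Section 4, we treat partition-based contextual bandits with no lower bound on the probabilities. We also show that selection rules and the Bayes mixture both fail to satisfy our inequality.

- In Appendix A, we show that for Gradient Bandit cells the result covers all $n$ trials. The remaining proofs are in Appendix B.

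### 1.4 Related Work

With the Hellinger loss on the left, the term $\log T$ in (1) can be removed by a standard exponential argument (Zhang, 2006; see Agarwal et al., 2020, for dependent data). Robust tests give inequalities with the Hellinger loss on both sides (Baraud, 2011; Sart, 2014). Neither approach controls the KL risk.

The Bayes mixture satisfies $\mathbb E\,\mathbf K\le\min_m\mathbb E\,\mathbf K(p^m)+\log(M)/T$ (Barron, 1987; Yang, 2000; Catoni, 2004). Proposition 5 shows that this minimum cannot be moved inside the expectation. Random oracles appear in Aubert et al. (2024), for bounded or sub-exponential log-ratios, and in Wintenberger (2017, 2021), for bounded or sub-Gaussian gradients. Their remainders depend on these bounds and contain factors that grow with the horizon.

For arbitrary densities, the closest work is Compton et al. (2026), which concerns i.i.d. data and hence a deterministic oracle. They identify $\log(M)\log(1/\delta)/T$ as the optimal well-specified rate. Under misspecification, they obtain leading constant one with remainder $19\log(2TM)\log(1/\delta)/T$. Even if extended to dependent data, this bound would reach a random oracle through a union bound, at a cost of order $\log(TM)\log(M/\delta)/T$. We remove the horizon from the logarithm, and show that the second factor $\log M$ is necessary for $\diamondsuit=1$ and avoidable for every fixed $\diamondsuit>1$.

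Several of our tools are borrowed. The fresh draws form a decoupled tangent sequence (de la Peña and Giné, 1999), and the change of measure is the PAC-Bayesian one (Catoni, 2004). For deviations, we use the Soft-Bayes update (Orseau et al., 2017), a weight floor in the spirit of Herbster and Warmuth (1998), and a midpoint loss as in van der Hoeven et al. (2023). We are not aware of an earlier use of a prior on the tangent sequence to define the estimator.

## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

Write $[T]=\{1,\dots,T\}$. We number the validation trials from $1$ to $T$, so that $T=n-N+1$ in the notation of Aubert et al. (2025). The actions $A_t$ take values in a Polish space $\mathcal A$ with a $\sigma$-finite measure $\mu$, and are adapted to a filtration $(\mathcal F_t)$. The conditional density of $A_t$ given $\mathcal F_{t-1}$ is $p_t^\star$.

The training data are $\mathcal F_0$-measurable. All upper bounds also hold conditionally on $\mathcal F_0$, as is seen by applying them under $\mathbb P(\cdot\mid F)$ for $F\in\mathcal F_0$.

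A *candidate* is a sequence $p^m=(p^m_t)_{t\in[T]}$ of finite-valued probability densities, where $p_t^m(a)$ is jointly measurable with respect to $\mathcal F_{t-1}$ and $a$. The index set $\mathcal M$ is finite or countable and carries positive weights $\pi_m$ summing to one. Nothing else is assumed in Section 3.

### 2.2 Stochastic Risk Function

For a sequence of densities $p=(p_t)$, let

$$
S(p)=\sum_{t=1}^T \mathrm{KL}(p_t^\star,p_t),\qquad \mathbf K(p)=\frac{S(p)}T,\qquad \mathbf H^2(p)=\frac1{2T}\sum_{t=1}^T\int\big(\sqrt{p_t^\star}-\sqrt{p_t}\big)^2d\mu .
$$

One has $2\mathbf H^2\le\mathbf K$. An *estimator* is a sequence of densities computed from the whole observed trajectory. Our estimators are predictable, but the lower bounds do not require this.

## 3 HOLD-OUT PROCEDURE

### 3.1 A Mixture of Hidden Learners

Fix $x\in\{1\}\cup[2,\infty)$ and let $\gamma_j=1/(jx)$ for $j\ge1$. A *ghost sample* is a sequence $g\in(\mathcal A\cup\{\dagger\})^T$, where $\dagger$ stands for the absence of a draw. The learner trained on $g$ predicts

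$$
q_t^g=\sum_m v_t^m(g)\,p_t^m,\qquad v_t^m(g)\ \propto\ \pi_m\prod_{s<t:\ g_s\ne\dagger}p_s^m(g_s).
$$

We set $v_t^m(g)=\pi_m$ if the normalizing sum is $0$ or $\infty$. The densities $p_s^m$ are always those computed from the *real* history: ghosts affect only the weights.

For a sequence of densities $p$, define

$$
Q_j[p]=\bigotimes_{t=1}^T\big((1-\gamma_j)\delta_\dagger+\gamma_j\,p_t\mu\big),\qquad \Pi_j=\sum_m\pi_m Q_j[p^m].
$$

Let $E$ be the disjoint union of $E_0=\mathcal M$ and of copies $E_1,E_2,\dots$ of the space of ghost samples. Put $\Pi_0=\pi$ on $E_0$, put $\Pi_j$ on $E_j$, and let

$$
\Pi=\sum_{j\ge0}2^{-j-1}\,\Pi_j .
$$

Each $\omega\in E$ indexes a sequence $q^\omega$, with $q^m=p^m$ on $E_0$.

> **Algorithm 1.** Start with $V_0(\omega)=1$ and $k_0(\omega)=0$. For $t\in[T]$:
>
> 1. Output $\hat p_t=\int V_{t-1}(\omega)\,q_t^\omega\,d\Pi(\omega)\big/\int V_{t-1}\,d\Pi$.
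> 2. Let $r_t^\omega(a)=q_t^\omega(a)/\hat p_t(a)$ if $0<\hat p_t(a)<\infty$, and $r_t^\omega(a)=1$ otherwise.
> 3. Let $\tilde V_t(\omega)=V_{t-1}(\omega)\big(1-\frac1x+\frac1x\,r_t^\omega(A_t)\big)$.
> 4. For each $\omega$, if $x\ge2$ and $\tilde V_t<(k_{t-1}+2)^{-2}$, set $V_t=2\tilde V_t$ and $k_t=k_{t-1}+1$. Otherwise set $V_t=\tilde V_t$ and $k_t=k_{t-1}$.

For $x=1$, this is Bayes' rule on $E$. The measure $\Pi$ depends on the whole trajectory. However, $V_{t-1}$ and $q_t^\omega$ involve only $g_1,\dots,g_{t-1}$, and the later coordinates integrate to one. Hence $\hat p_t$ is an $\mathcal F_{t-1}$-measurable convex combination of the $p_t^m$.

### 3.2 Oracle Inequalities

Let $c_\diamondsuit=\lceil\diamondsuit/(\diamondsuit-1)\rceil$.

**Theorem 1.** *Let $\hat p$ be given by Algorithm 1 with $x=1$. For all $\diamondsuit>1$,*

$$
\mathbb E\,\mathbf K(\hat p)\le \mathbb E\Big[\inf_{m\in\mathcal M}\Big\{\diamondsuit\,\mathbf K(p^m)+c_\diamondsuit\frac{\log(2/\pi_m)}{T}\Big\}\Big].
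$$

Uniform weights give the inequality of Section 1.3. The next result covers deviations and the case $\diamondsuit=1$. Its constants are not optimized.

**Theorem 2.** *Let $|\mathcal M|=M\ge2$ be finite, $\pi$ uniform and $\delta\in(0,e^{-2}]$. Let $\hat p$ be given by Algorithm 1 with $x=\log(1/\delta)$.*

*(i) For each $\diamondsuit\in(1,2]$, with probability at least $1-\delta$,*

$$
\mathbf K(\hat p)\le\diamondsuit\min_m\mathbf K(p^m)+\frac{10^6}{\diamondsuit-1}\,\frac{\log(2M)\log(1/\delta)}T .
$$

*(ii) With probability at least $1-\delta$,*

$$
\mathbf K(\hat p)\le\min_m\mathbf K(p^m)+90\,\frac{\log(2M)\log(M/\delta)}T .
$$

*(iii) For $x=2$, one has $\mathbb E\,\mathbf K(\hat p)\le\mathbb E\min_m\mathbf K(p^m)+100(3+\log M)^2/T$.*

### 3.3 Optimality of the Remainders

In the following statement, the filtration is generated by the actions.

**Theorem 3.** *(i) Let $M\ge2$ and $2\le\log(1/\delta)\le T$. There are $M$ i.i.d. candidates such that, for every estimator $\tilde p$, under one of these candidates,*

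$$
\mathbb P\Big(\mathbf K(\tilde p)\ge\frac{\log(M)\log(1/\delta)}{4T}\Big)\ge\sqrt\delta .
$$

*(ii) There are numerical constants $c,M_0>0$ with the following property. Let $\kappa\ge0$, $\min(M,1/\kappa)\ge M_0$ and $T\ge\log M$, with $1/0=\infty$. Put*

$$
\Delta=c\,\frac{\log(M)\,\log\min(M,1/\kappa)}{T}.
$$

*There are $M$ candidates on a finite action set such that, for every estimator $\tilde p$,*

$$
\sup_{p^\star}\mathbb E\big[\mathbf K(\tilde p)-(1+\kappa)\min_m\mathbf K(p^m)\big]\ge\Delta
$$

*and*

$$
\sup_{p^\star}\mathbb P\big(\mathbf K(\tilde p)\ge(1+\kappa)\min_m\mathbf K(p^m)+\Delta\big)\ge\tfrac12 .
$$

*If $T\ge M\log M$, two actions suffice.*

Part (i) is known up to constants (Mourtada, 2025; Compton et al., 2026), and we recall its short proof. It gives the lower bounds in the first row of the table, with $\delta=e^{-2}$ for the expectation. Together with part (ii) at $\kappa=0$, it gives the second row.

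The term $(\log M)^2$ is an effect of dependence. When the risks $\mathbf K(p^m)$ are deterministic, the Bayes mixture attains $\log(M)/T$ in expectation with leading constant one.

## 4 PARAMETRIC MODELS

### 4.1 Partition-based Contextual Bandits

We take the models of Aubert et al. (2025, Section 4). The action set is $[K]$, and a context is observed before each action. A model $m$ in a countable set $\mathcal M$ partitions the contexts into $D_m$ cells. Each cell $C$ runs its own bandit algorithm, with a parameter $\theta_C\in\Theta_C\subset[r,R]^d$. The density $p^m_{\theta,t}$ is the current distribution $\pi_{C,t}^{\theta_C}$ of the cell containing the context. We use $T$ trials, with no sample splitting.

**Assumption 1.** There is $L>0$ such that, almost surely, for all cells $C$ of all models, all $t\le T$, all $a\in[K]$ and all $\theta,\theta'\in\Theta_C$,

$$
\big|\log\pi_{C,t}^{\theta}(a)-\log\pi_{C,t}^{\theta'}(a)\big|\le L\|\theta-\theta'\|_2 .
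$$

**Theorem 4.** *Suppose that Assumption 1 holds and $\Sigma=\sum_me^{-D_m}<\infty$. Let $B=1+LT\sqrt d\,(R-r)$. There is an estimator $\hat p$ such that, for all $\diamondsuit>1$ and every true distribution,*

$$
\mathbb E\,\mathbf K(\hat p)\le\mathbb E\Big[\inf_{m}\Big\{\diamondsuit\inf_{\theta}\mathbf K(p^m_\theta)+c_\diamondsuit\frac{D_m(1+d\log B)}T\Big\}\Big]+\frac{\diamondsuit+c_\diamondsuit\log(2\Sigma)}T .
$$

Aubert et al. (2025) assume in addition that the true and model probabilities exceed $\varepsilon$ up to time $T$. Their complexity term is of order $A_\varepsilon^2\log(1/\varepsilon)\log^2(TA_\varepsilon)D_m/T$, where $A_\varepsilon=L\sqrt d(R-r)+2\log(1/\varepsilon)$. Theorem 4 removes $\varepsilon$, saves a logarithm of $T$, and depends logarithmically on $L$ where theirs is quadratic.

For Gradient Bandit cells, Appendix A allows $T=n$. The complexity term is then $O(D_m\log(n)/n)$ on the whole experiment, compared with $O(D_m\log^2(n)/\sqrt n)$ on its first $O(\sqrt n)$ trials.

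### 4.2 Method Comparison and Limitations

No rule that returns a single candidate can satisfy Theorem 1. In the example proving Theorem 3(i), every such rule has infinite expected KL risk under one of the candidates, an obstruction also noted by Compton et al. (2026). Mixing the candidates by their likelihoods is not enough either.

**Proposition 5.** *For every $\diamondsuit\ge1$ and $T\ge1$, there are a finite family of $M\ge2$ candidates and an i.i.d. true distribution such that the Bayes mixture with uniform prior satisfies, almost surely,*

$$
\mathbf K(p^{\mathrm{Bayes}})\ge\diamondsuit\min_m\mathbf K(p^m)+\tfrac14\log M .
$$

Thus the Bayes mixture can miss the remainder of Theorem 1 by a factor of order $T$.

Two limitations remain. First, computing Algorithm 1 directly requires integrating over ghost samples, which takes time exponential in $T$ for a finite action set. Parts (ii) and (iii) of Theorem 2 use only $E_0$, so they also hold with $\Pi=\pi$, at a cost of $O(M)$ per weight update. Second, when $\kappa=\diamondsuit-1$ tends to zero, we only locate the best constant in front of $\log(M)/T$ between the orders $\log(1/\kappa)$ and $1/\kappa$.

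## 5 CONCLUSION

Predictability of the candidates is enough for a KL oracle inequality against the best model on the observed trajectory. For every leading constant above one, the optimal remainders have the same order as for well-specified i.i.d. data. For leading constant one, dependence adds a term $(\log M)^2/T$. The exact transition between these regimes remains open, as does an efficient implementation of the mixture of hidden learners.

## References

- Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. (2020). FLAMBE: structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Aubert, J., Köhler, L., Lehéricy, L., Mezzadri, G., and Reynaud-Bouret, P. (2025). Model selection for behavioral learning data and applications to contextual bandits. *AISTATS*. arXiv:2502.13186.
- Aubert, J., Lehéricy, L., and Reynaud-Bouret, P. (2024). General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. arXiv:2405.10582.
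- Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*, 151.
- Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.
- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning*, 32.
- Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint.
- Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
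- Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.*, 50.
- van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.
- Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning*, 106.
- Wintenberger, O. (2021). Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729.
- Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.*, 28.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34.

# SUPPLEMENTARY MATERIAL

## A EXAMPLE OF CELL BANDIT

A Gradient Bandit cell plays $\operatorname{softmax}(h)$, where $h\in\mathbb R^K$ starts at $0$. After an action $A_t$ in this cell with reward $w_t\in[0,1]$, it performs the update

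$$
h\leftarrow h+\frac{\theta}{\sqrt n}\,w_t\big(e_{A_t}-\operatorname{softmax}(h)\big),
$$

where $(e_a)$ is the canonical basis. This is the usual sign for rewards, and the one used in the corresponding proof of Aubert et al. (2025).

**Proposition 6.** *If $\Theta_C\subset[0,2\sqrt n]$, Assumption 1 holds with $T=n$ and $L=2\sqrt n$.*

*Proof.* The Jacobian of the softmax at a point with value $p$ is $\operatorname{diag}(p)-pp^\top$. It is symmetric with eigenvalues in $[0,1]$. Therefore $h\mapsto h-\alpha\operatorname{softmax}(h)$ is 1-Lipschitz for $\alpha\in[0,2]$, as is standard for gradient steps on smooth convex functions.

Since $\|e_a-p\|_2\le\sqrt2$, one update increases $\|h^\theta-h^{\theta'}\|_2$ by at most $\sqrt{2/n}\,|\theta-\theta'|$. This distance thus stays below $\sqrt{2n}\,|\theta-\theta'|$. Finally, the gradient of $\log\operatorname{softmax}_a$ is $e_a-p$, whose norm is at most $\sqrt2$. ∎

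## B PROOFS

### B.1 Preliminary Lemmas

We use the Donsker–Varadhan inequality: if $\mathrm{KL}(\rho,\Pi)<\infty$ and $f\ge0$ is $\Pi$-integrable, then

$$
\int\log f\,d\rho\le \mathrm{KL}(\rho,\Pi)+\log\int f\,d\Pi. \tag{2}
$$

It is always applied with the trajectory fixed. By steps 1 and 2 of the algorithm, for every $a$,

$$
\int V_{t-1}(\omega)\,r_t^\omega(a)\,d\Pi(\omega)=\int V_{t-1}\,d\Pi. \tag{3}
$$

A *comparator* is either a Dirac mass $\delta_m$ on $E_0$, or the measure $\rho_j=Q_j[p^\star]$ on $E_j$ for some $j\ge1$. For a comparator $\rho$, let

$$
\bar S_\rho=\int S(q^\omega)\,d\rho(\omega),\qquad \xi_t(a)=\int\log r_t^\omega(a)\,d\rho(\omega).
$$

The integral defining $\xi_t$ involves only the first $t-1$ ghost coordinates, whose law under $\rho$ is $\mathcal F_{t-1}$-measurable. Hence the function $\xi_t$ is $\mathcal F_{t-1}$-measurable. The same holds for $\rho$-integrals of functions of $q_t^\omega$ and $p_t^\star$.

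**Lemma 7.** *Let $I_j=\mathrm{KL}(\rho_j,\Pi_j)$. On every trajectory,*

$$
I_j=\gamma_j\bar S_{\rho_j},\qquad I_j\le\inf_m\{\gamma_jS(p^m)+\log(1/\pi_m)\},\qquad \mathrm{KL}(\rho_j,\Pi)=I_j+(j+1)\log2 .
$$

*Proof.* Fix the trajectory. Under $\Pi_j$, Bayes' formula shows that the law of $g_t$ given $g_1,\dots,g_{t-1}$ is $(1-\gamma_j)\delta_\dagger+\gamma_jq_t^g\mu$. Under $\rho_j$, it is $(1-\gamma_j)\delta_\dagger+\gamma_jp_t^\star\mu$. The corresponding conditional divergence is $\gamma_j\mathrm{KL}(p_t^\star,q_t^g)$, and the chain rule gives the first identity.

Next, $\Pi_j\ge\pi_mQ_j[p^m]$ and $\mathrm{KL}(\rho_j,Q_j[p^m])=\gamma_jS(p^m)$ for every $m$. This gives the inequality. The last identity follows from the definition of $\Pi$. ∎

**Lemma 8.** *Let $\rho$ be a comparator. Almost surely on $\{\mathrm{KL}(\rho,\Pi)<\infty,\ \bar S_\rho<\infty\}$, for all $t$ and $p_t^\star\mu$-almost all $a$, the function $\omega\mapsto\log r_t^\omega(a)$ is $\rho$-integrable and*

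$$
\xi_t(a)=\log\frac{p_t^\star(a)}{\hat p_t(a)}-\int\log\frac{p_t^\star(a)}{q_t^\omega(a)}\,d\rho(\omega). \tag{4}
$$

*Consequently, on this event,*

$$
S(\hat p)=\bar S_\rho+\sum_{t=1}^T\int\xi_t\,p_t^\star\,d\mu. \tag{5}
$$

*Proof.* Any two densities satisfy $\int p\,(\log(p/q))_-\,d\mu\le1$. Therefore

$$
\iint\big|\log(p_t^\star/q_t^\omega)\big|\,p_t^\star\,d\mu\,d\rho\le\bar S_\rho+2. \tag{6}
$$

For $p_t^\star\mu$-almost all $a$, the integral in (4) is thus absolutely convergent, and $q_t^\omega(a)>0$ for $\rho$-almost all $\omega$.

The event $\{\int\mathrm{KL}(p_t^\star,q_t^\omega)\,d\rho<\infty\}$ belongs to $\mathcal F_{t-1}$, so on it this positivity also holds almost surely at $a=A_t$. By induction, all the $V_t$ are positive $\rho$-almost everywhere. Since $\rho\ll\Pi$, we get $\hat p_t(a)>0$ for $p_t^\star\mu$-almost all $a$. Also $\hat p_t<\infty$ almost everywhere, because it is a density. This proves (4), and integration gives (5). ∎

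### B.2 Proof of Theorem 1

Let $j=\lceil1/(\diamondsuit-1)\rceil$, so that $1+1/j\le\diamondsuit$ and $j+1=c_\diamondsuit$. Take $\rho=\rho_j$, with $\gamma_j=1/j$. We may assume that the right-hand side of the theorem is finite. By Lemma 7, $I_j$ and $\bar S_\rho$ are then integrable.

Here $V_T(\omega)=\prod_tr_t^\omega(A_t)$, and $\int V_T\,d\Pi=1$ by (3). So (2) gives, almost surely,

$$
\sum_t\xi_t(A_t)=\int\log V_T\,d\rho\le I_j+(j+1)\log2 .
$$

By (4) and (6), each $\xi_t(A_t)$ has an integrable negative part. Its conditional expectation given $\mathcal F_{t-1}$ is $\int\xi_tp_t^\star\,d\mu$. Taking expectations in (5) and using Lemma 7,

$$
\begin{aligned}
\mathbb E\,S(\hat p)&\le\mathbb E\big[jI_j+I_j+(j+1)\log2\big]\\
&\le\mathbb E\inf_m\Big\{\Big(1+\frac1j\Big)S(p^m)+(j+1)\log\frac2{\pi_m}\Big\}.
\end{aligned}
$$

Divide by $T$. ∎

### B.3 Proof of Theorem 2

In this section $x\ge2$ and $\mathcal M$ is finite. For fixed $a$, the ratio $r_t^\omega(a)$ is bounded in $\omega$, so $\xi_t(a)\in[-\infty,\infty)$ is always defined. Let

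$$
\phi(s)=2\log\frac{1+e^s}2,\qquad\phi(-\infty)=-2\log2 .
$$

This function is increasing and convex.

**Lemma 9.** *Let $b\ge0$ and let $(Z_t)$ be adapted with values in $[-\infty,b]$. For $u>0$, with probability at least $1-e^{-u}$,*

$$
\sum_t\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\sum_t\phi(Z_t)+(2b+2)u .
$$

*Proof.* Let $\lambda=1/(2b+2)$ and $F(s)=\lambda\phi(s)+\log(1-\lambda s)$ for $s\le b$. Then $F(0)=0$ and

$$
\frac{F'(s)}{\lambda}=\tanh(s/2)-\frac{s}{2b+2-s}.
$$

We have $|\tanh(s/2)|\ge|s|/(2+|s|)$, which is equivalent to $e^{|s|}\ge1+|s|$. Also $2b+2-s\ge2+|s|$. Thus $sF'(s)\ge0$, so $F\ge0$. This means that $e^{-\lambda\phi(s)}\le1-\lambda s$, and therefore

$$
\mathbb E\big[e^{-\lambda\phi(Z_t)}\mid\mathcal F_{t-1}\big]\le e^{-\lambda\mathbb E[Z_t\mid\mathcal F_{t-1}]}.
$$

It follows that $\exp\big(\lambda\sum_{s\le t}(\mathbb E[Z_s\mid\mathcal F_{s-1}]-\phi(Z_s))\big)$ is a nonnegative supermartingale, with $e^{-\infty}=0$. Apply Markov's inequality. ∎

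Step 4 of the algorithm supplies the bound $b$. Repeated doublings of a weight weaken this bound only logarithmically, while they improve the regret linearly.

**Proposition 10.** *For every comparator $\rho$ and all $z\ge1$ and $u\ge x$,*

$$
\mathbb P\Big(\mathrm{KL}(\rho,\Pi)\le z\ \text{ and }\ S(\hat p)>\bar S_\rho+60\,u\big(z+\log(u/x)\big)\Big)\le e^{-u}.
$$

*Proof.* **Step 1: the weights.** By (3), step 3 preserves the total weight. The amounts added to a given $\omega$ in step 4 sum to at most $\sum_{k\ge2}k^{-2}<1$. Moreover $\tilde V_t\ge V_{t-1}/2$, so a doubling restores at least the previous weight. By induction,

$$
1\le\int V_t\,d\Pi\le2,\qquad V_t\ge(k_t+2)^{-2}. \tag{7}
$$

**Step 2: two pathwise bounds.** Suppose that $\mathrm{KL}(\rho,\Pi)\le z$, and put $y=\log(2+\int k_T\,d\rho)$. By (7),

$$
r_t^\omega(a)\le(k_T+2)^2\,V_{t-1}\,r_t^\omega(a).
$$

Jensen's inequality, (2), (3) and (7) give, for all $t$ and $a$,

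$$
\xi_t(a)\le2y+z+\log2. \tag{8}
$$

Next, concavity of the logarithm yields $\log(1-\frac1x+\frac rx)\ge\frac1x\phi(\log r)$. Hence

$$
\log V_T(\omega)\ge k_T(\omega)\log2+\frac1x\sum_t\phi\big(\log r_t^\omega(A_t)\big).
$$

Integrate with respect to $\rho$, and use (2), (7) and the convexity of $\phi$. This gives

$$
\sum_t\phi(\xi_t(A_t))\le x\big(z+3\log2-e^y\log2\big). \tag{9}
$$

**Step 3: concentration.** For each integer $i\ge1$, apply Lemma 9 to $Z_t=\min(\xi_t(A_t),b_i)$, with $b_i=2z(i+1)$ and level $u+i$. These inequalities hold simultaneously outside an event of probability at most $e^{-u}$.

Suppose that they hold and that $\mathrm{KL}(\rho,\Pi)\le z$. We may also suppose that $\bar S_\rho<\infty$. Take $i=\lceil y/z\rceil$. By (8), $\xi_t(a)\le b_i$ for *every* $a$. The truncation therefore changes neither the observed values nor their conditional expectations. Since $u\ge x\ge2$ and $z\ge1$,

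$$
(2b_i+2)(u+i)\le(10z+4y)(u+1+y/z)\le15uz+11uy+2xy^2 .
$$

Combining this with (5), (9) and $\log2\ge2/3$,

$$
S(\hat p)-\bar S_\rho\le16uz+2.1u+\Big(11uy-\frac{xe^y}3\Big)+x\Big(2y^2-\frac{e^y}3\Big).
$$

Maximizing over $y$ bounds the first parenthesis by

$$
11u\big(\log(33u/x)-1\big)\le11u\log(u/x)+27.5u .
$$

Since $e^y\ge(ey/4)^4\ge0.213y^4$, the second parenthesis is at most $14.1$. The total is at most $16uz+43.7u+11u\log(u/x)$, which proves the claim. ∎

We now prove the theorem. Write $\Lambda=\log(2M)>1$ and $S_*=\min_mS(p^m)$.

*Parts (ii) and (iii).* We have $\mathrm{KL}(\delta_m,\Pi)=\Lambda$. Apply Proposition 10 to each $\delta_m$ with $u=v+\log M$, where $v\ge x$. With probability at least $1-e^{-v}$,

$$
S(\hat p)\le S_*+60u\big(\Lambda+\log(u/x)\big).
$$

For $v=x$, we have $\log(u/x)\le\Lambda/2$, which gives (ii).

For $x=2$ and any $v\ge2$, the last term is at most $90u^2$. The positive part of $S(\hat p)-S_*$, set to zero when $S_*=\infty$, is therefore stochastically dominated by $90(\log M+2+U)^2$, where $U$ is a standard exponential variable. The mean of this variable is $90((3+\log M)^2+1)\le100(3+\log M)^2$. This gives (iii).

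*Part (i).* Let $\kappa=\diamondsuit-1$ and $J=\lceil1924/\kappa\rceil\le1925/\kappa$. For $i\ge0$, set

$$
j_i=2^iJ,\qquad B_i=j_i^2x\Lambda,\qquad z_i=3j_i\Lambda,\qquad u_i=x+i+1 .
$$

Apply Proposition 10 to each triple $(\rho_{j_i},z_i,u_i)$. The exceptional events have total probability at most $e^{-x}=\delta$. Work outside them, and assume $S_*<\infty$ since otherwise there is nothing to prove.

Let $i$ be the smallest index with $S_*\le B_i$. By Lemma 7,

$$
\mathrm{KL}(\rho_{j_i},\Pi)\le\frac{B_i}{j_ix}+\log M+(j_i+1)\log2\le z_i
$$

and

$$
\bar S_{\rho_{j_i}}\le S_*+j_ix\log M\le S_*+B_i/J .
$$

Moreover $u_i\le2^{i+1}x$ and $\log(u_i/x)\le j_i\Lambda$, so that

$$
60u_i\big(z_i+\log(u_i/x)\big)\le480\cdot2^ij_ix\Lambda=480B_i/J .
$$

By minimality of $i$, $B_i\le4S_*+J^2x\Lambda$. Therefore

$$
S(\hat p)\le S_*+\frac{481B_i}J\le\Big(1+\frac{1924}J\Big)S_*+481Jx\Lambda\le\diamondsuit S_*+\frac{10^6}\kappa\,x\Lambda .
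$$

Divide by $T$. ∎

### B.4 Proof of Theorem 3

*Part (i).* Let $s=\log(1/\delta)/(4T)\le1/4$. On $\{0,\dots,M\}$, take $p_t^m=(1-s)\delta_0+s\delta_m$. Under each candidate, all actions equal $0$ with probability $(1-s)^T\ge e^{-2sT}=\sqrt\delta$.

On this trajectory, let $\bar p=T^{-1}\sum_t\tilde p_t$ and $s'=1-\bar p(0)$. Some $m$ satisfies $\bar p(m)\le s'/M$. Under this candidate, convexity gives

$$
\mathbf K(\tilde p)\ge\mathrm{KL}(p_1^m,\bar p)\ge\mathrm{KL}(\mathrm{Ber}(s),\mathrm{Ber}(s'))+s\log M\ge s\log M .
$$

*Part (ii).* **Step 1: construction.** Let $h$ be the largest integer such that

$$
s:=2^{h+2}\le\min\big(M^{1/8},\,1/(40\kappa)\big).
$$

Let $b=M^{-1/4}$ and $k=\mathrm{KL}(\mathrm{Ber}(1/2),\mathrm{Ber}(b))\ge\frac18\log M-\log2$. For $M_0$ large enough, we have $1\le h\le\log M$, $b\le1/2$, $\kappa\le1$ and $k\ge23$. Moreover $kh/2\ge T\Delta$ for a suitable numerical constant $c$.

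The action set is $\{0,1\}^M$, and $p^0=\mathrm{Ber}(b)^{\otimes M}$. Call coordinate $m$ *waiting* at time $t$ if $t\le h$ and it was $0$ at all earlier times. For $I\subset[M]$, define $\mathbb P_I$ as follows. Given the past, the coordinates are independent. Waiting coordinates in $I$ are $\mathrm{Ber}(1/2)$, and all others are $\mathrm{Ber}(b)$.

Candidate $p^m$ consists of the conditional distributions of $\mathbb P_{\{m\}}$. The truth is $\mathbb P_I$, where each $m$ is put in $I$ independently with probability $\epsilon=s/M$. It suffices to prove both bounds on average over $I$.

**Step 2: the oracle improves on $p^0$.** Let $\tau_m$ be the number of times at which coordinate $m$ is waiting. Then

$$
S(p^0)=k\sum_{m\in I}\tau_m,\qquad\mathbb E\,S(p^0)\le2sk,\qquad S(p^m)=S(p^0)-k\tau_m\quad\text{for }m\in I .
$$

If $I$ is empty, then $S(p^m)\le h\log2$ for every $m$.

The events $\{m\in I,\ \tau_m=h\}$ are independent, and each has probability $\epsilon2^{1-h}=8/M$. Their union $G$ thus has probability at least $1-e^{-8}$. In all cases,

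$$
S_*\le S(p^0)-kh\mathbf 1_G+h\log2. \tag{10}
$$

**Step 3: no estimator improves much on $p^0$.** Given the whole trajectory, the events $\{m\in I\}$ remain independent. The likelihood ratio in favor of each is at most $1/(2b)$. Since $\epsilon\le1/2$, each has posterior probability at most $\epsilon/b$.

The posterior mean $\bar p_t$ of $p_t^\star$ is therefore a product of Bernoulli laws with parameters in $[b,\,b+\epsilon/(2b)]$. Consequently,

$$
\sum_a\frac{\bar p_t(a)^2}{p^0(a)}\le\Big(1+\frac{\epsilon^2}{2b^3}\Big)^M\le\exp\Big(\frac{s^2}{2M^{1/4}}\Big)\le e^{1/2}.
$$

Define

$$
Y=\frac1h\sum_{t\le h}\sum_ap_t^\star(a)\sqrt{\frac{\tilde p_t(a)}{p^0(a)}} .
$$

The estimator is a function of the trajectory. Conditioning on the trajectory and applying the Cauchy–Schwarz inequality gives $\mathbb EY\le e^{1/4}\le2$. Since $p_t^\star=p^0$ for $t>h$, Jensen's inequality gives

$$
S(p^0)-S(\tilde p)\le\sum_{t\le h}\sum_ap_t^\star(a)\log\frac{\tilde p_t(a)}{p^0(a)}\le2h\log Y. \tag{11}
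$$

**Step 4: conclusion.** By (10) and (11),

$$
Z:=S(\tilde p)-(1+\kappa)S_*\ge kh\mathbf 1_G-\kappa S(p^0)-2h\log(2Y).
$$

Since $\mathbb E[\kappa S(p^0)]\le k/20$,

$$
\mathbb EZ\ge(1-e^{-8})kh-k/20-2h\log4\ge kh/2 .
$$

By Markov's inequality, the event $G\cap\{Y\le8\}\cap\{\kappa S(p^0)\le k/4\}$ has probability at least $1-e^{-8}-\frac14-\frac15>\frac12$. On it, $Z\ge\frac34kh-2h\log16\ge kh/2$.

**Step 5: two actions.** If $T\ge M\log M$, present the $hM$ bits of the first $h$ vectors one at a time. Let the truth and all candidates be $\mathrm{Ber}(b)$ afterwards. KL is additive over products, so the cumulative risks of the candidates are unchanged. Given an estimator for this binary experiment, multiply its Bernoulli distributions within each of the $h$ vectors. This yields an estimator for the first $h$ trials of the vector experiment with the same cumulative risk on them, so (11) and Step 4 apply. ∎

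### B.5 Proofs of Section 4

*Proof of Theorem 4.* Cover $[r,R]^d$ by at most $B^d$ cubes of diameter at most $1/(LT)$. For each cell $C$, choose a point of $\Theta_C$ in every cube that meets $\Theta_C$. Taking products over cells gives a set $\mathcal N_m$ of at most $B^{dD_m}$ parameters.

By Assumption 1, for each parameter $\theta$ of model $m$ there is $\theta'\in\mathcal N_m$ with $\mathbf K(p^m_{\theta'})\le\mathbf K(p^m_\theta)+1/T$. Apply Theorem 1 to the candidates $p^m_{\theta'}$, with weights

$$
\pi_{m,\theta'}=\frac{e^{-D_m}}{\Sigma\,|\mathcal N_m|}.
$$

These satisfy $\log(2/\pi_{m,\theta'})\le\log(2\Sigma)+D_m(1+d\log B)$. ∎

*Proof of Proposition 5.* Let $J=\lceil2\diamondsuit\rceil$ and $U=J^T$. The actions are $A_t=(C_t,Y_t)\in[J]\times[U]$. Under the truth, the $C_t$ are i.i.d. uniform and $Y_t=1$.

The candidates are indexed by $m=(y,c_1,\dots,c_T)\in[U]\times[J]^T$, so that $M=U^2$. Call $m$ *alive* at time $t$ if $c_s=C_s$ for all $s<t$. Set

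$$
p_t^m(c,y')=\begin{cases}\mathbf 1_{y'=y}/J&\text{if $m$ is alive at time $t$ and }c\ne c_t,\\ 1/(JU)&\text{otherwise.}\end{cases}
$$

Candidates that are not alive predict uniformly. Those that are alive assigned probability $1/(JU)$ to every past action, so they have equal positive posterior weights. Averaging over $y$ shows that their mixture is uniform too. Hence $\mathbf K(p^{\mathrm{Bayes}})=\log U$.

On the other hand, the candidate $(1,C_1,\dots,C_T)$ has $\mathbf K=(\log U)/J$. Therefore

$$
\mathbf K(p^{\mathrm{Bayes}})-\diamondsuit\min_m\mathbf K(p^m)\ge\Big(1-\frac\diamondsuit J\Big)\log U\ge\tfrac14\log M. \qquad∎
$$
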